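# A Short Convergence Proof for Average-Reward Multi-agent Reinforcement Learning via Randomized Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized average-reward reinforcement learning, agents with private rewards control one Markov decision process and communicate over a changing network. Koppel, Bedi, Ganguly and Aggarwal (2021) bounded the sample complexity of a method that alternates local primal-dual steps with weighted averaging. We give a short, self-contained proof of their theorem, for the same method and step size. When each agent's error is measured separately, the terms that couple value vectors to occupancy measures cancel exactly, so no consensus estimate for the value vectors is needed. The one remaining network term is a covariance between occupancy measures and rewards, which we control by an elementary contraction of pairwise distances. The resulting bound is sharper: the factor $\sqrt n$ disappears, and the cost of the network is added to the centralized cost instead of multiplying it.

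## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) asks $n$ agents to control a common Markov decision process (MDP) although each sees only its own reward. Under the average-reward criterion, the problem is a linear program (LP) over state-action occupancy measures. Wang (2017) solved the single-agent LP by a stochastic primal-dual method. Koppel et al. (2021) let every agent run that method on its own reward and average its iterates with those of its neighbors. Their main result (Theorem 2) is that

$$
\mathcal O\!\left(\tau^2\,\tilde t_{mix}^{\,2}\,\frac{\sqrt n\,\mathcal E_0\,SA\,D(\Gamma,\rho)}{\epsilon^2}\,\log\frac1\delta\right)\tag{1}
$$

samples suffice to find an $\epsilon$-optimal policy with probability $1-\delta$. Here $S$ and $A$ count states and joint actions, $\tau$ and $\tilde t_{mix}=4t_{mix}+1$ describe ergodicity and mixing, $\mathcal E_0$ is the initial error, and $D(\Gamma,\rho)$ depends on the network.

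Theirs is the only proof of (1) that we know. It follows the network average of the value vectors. Since no agent holds that average, the descent inequality contains disagreement terms for both the primal and the dual variables, and each needs a consensus estimate. The argument uses eight lemmas and imports both a bound on products of weight matrices and a policy evaluation result.

| Reference | Setting | Samples, in units of $\tau^2\mathcal E_0\epsilon^{-2}\log\frac1\delta$ | Consensus needed for |
|---|---|---|---|
| Wang (2017) | Centralized | $t_{mix}^2SA$ | none |
| Koppel et al. (2021) | Decentralized | $t_{mix}^2SA\cdot\sqrt n\,D(\Gamma,\rho)$ | values and occupancies |
| This work | Decentralized | $t_{mix}^2SA+t_{mix}^2S/\eta+t_{mix}\sqrt{SA}\,H$ | occupancies |

*Table 1: Orders of the sample complexity. Here $\eta$ bounds the positive weights from below, $B$ is the connectivity period, and $H=n^2B/\eta\le D(\Gamma,\rho)/8$.*

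We keep the errors local instead. This allows us to:

(i) cancel the primal-dual coupling by one exchange of summation, which removes value consensus from the analysis (Lemma 3);

(ii) bound the remaining term through a contraction that need only be checked on $0/1$ vectors, which replaces the imported matrix-product bound (Lemma 2);

(iii) recover the duality gap bound and the sample complexity of Koppel et al. (2021), with the improvement shown in Table 1 (Theorems 1 and 2).

The only outside results used are solvability of the Bellman equation and three textbook inequalities, stated in the supplement.

**Additional Context.** Several ingredients are earlier work, which we reprove. The single-agent step estimates, the bound on the differential value, the passage from gap to policy, and the repetition scheme are due to Wang (2017). Koppel et al. (2021) already apply Jensen's inequality to the averaged divergences and Pinsker's inequality to the length of an entropic step. Summing local squared distances is standard in distributed minimization (Ram et al., 2010).

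Our contraction uses the first time an edge crosses a cut, an idea of Nedić et al. (2009), who obtain a rate of the same order for the variance. Hendrickx and Tsitsiklis (2013) use Lyapunov functions that are linear in the sorted values, and also reduce their analysis to cuts. For policy evaluation we use the Poisson-equation martingale, as in Glynn and Ormoneit (2002), and we share samples among policies in the spirit of Kearns et al. (1999).

Other algorithms have been studied for centralized (Jin and Sidford, 2020), voting-based (Xu et al., 2019), federated (Jiao et al., 2026) and networked (Zhang et al., 2026) average-reward problems.

## 2 Problem Formulation

Let $\mathcal S$ be a set of $S$ states and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$ a set of $A\ge2$ joint actions. Given $(s,a)$, a simulation oracle draws $s'$ with probability $p_{ss'}(a)$ and shows agent $i$ a reward $R_i\in[0,1]$ with mean $r_i(s,a)$. The team reward is $r=\frac1n\sum_i r_i$. Communication at time $t$ is described by a given symmetric nonnegative matrix $W^t=[w^t_{ij}]$.

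We write $\mathbf e$ for an all-ones vector, $e_s$ and $e_{s,a}$ for basis vectors, and

$$
(Qv)(s,a)=\sum_{s'}p_{ss'}(a)v(s')-v(s).
$$

Under the assumptions of Section 4, each stationary joint policy $\pi$ has an irreducible transition matrix $P^\pi$ with stationary distribution $\xi^\pi$. Its occupancy measure $\mu^\pi(s,a)=\xi^\pi(s)\pi(a|s)$ and its average reward $\lambda_\pi$ satisfy

$$
\lambda_\pi=\langle\mu^\pi,r\rangle,\qquad \langle\mu^\pi,Qv\rangle=0\quad\text{for all }v.\tag{2}
$$

The goal is to approach $\lambda^*=\max_\pi\lambda_\pi$. The Bellman equation, $\max_a(r+Qv^*)(s,a)=\lambda^*$ for all $s$, has a solution $v^*$ (Puterman, 1994, Sec. 8.4). By (2), its slack $g$ measures suboptimality:

$$
g:=\lambda^*\mathbf e-r-Qv^*\ge0,\qquad \lambda^*-\lambda_\pi=\langle\mu^\pi,g\rangle.\tag{3}
$$

Fix a deterministic optimal policy $\pi^*$, put $\mu^*=\mu^{\pi^*}$, and shift $v^*$ so that $\langle\xi^{\pi^*},v^*\rangle=0$.

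## 3 Randomized Primal-Dual Method

The method of Koppel et al. (2021) addresses the problem $\min_{v\in\mathcal V}\max_{\mu\in\mathcal U}\langle\mu,r+Qv\rangle$ over the convex sets

$$
\mathcal V=\{v:\|v\|_\infty\le2t_{mix}\},\qquad
\mathcal U=\Big\{\mu\ge0:\ \langle\mu,\mathbf e\rangle=1,\ \ \sum_a\mu(s,a)\ge\frac1{\sqrt\tau S}\ \ \forall s\Big\}.
$$

Let $M=\tilde t_{mix}=4t_{mix}+1$. The step sizes are $\beta>0$ and $\alpha=St_{mix}^2\beta$.

**Algorithm 1 (RMAPD).** Every agent starts from $v_i^0=0$ and the uniform distribution $\mu_i^0$. At time $t=0,1,\dots$, agent $i$ does the following.

1. Form $\widetilde\mu_i^t=\sum_jw_{ij}^t\mu_j^t$ and $\widetilde v_i^t=\sum_jw_{ij}^tv_j^t$.
2. Draw $(s,a)\sim\widetilde\mu_i^t$, obtain $s'$ and $R_i$ from the oracle, and set
$$
\Delta_i=\beta\,\frac{v_i^t(s')-v_i^t(s)+R_i-M}{\widetilde\mu_i^t(s,a)}\,e_{s,a},\qquad
d_i=\alpha\,\frac{\mu_i^t(s,a)}{\widetilde\mu_i^t(s,a)}\,(e_s-e_{s'}).
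$$
3. Let $\mu_i^{t+1/2}$ be the distribution proportional to $\widetilde\mu_i^t\exp(\Delta_i)$, taken entrywise. With $\Pi_{\mathcal V}$ the Euclidean projection, update
$$
\mu_i^{t+1}=\operatorname*{argmin}_{\mu\in\mathcal U}D_{KL}(\mu\|\mu_i^{t+1/2}),\qquad v_i^{t+1}=\Pi_{\mathcal V}[\widetilde v_i^t+d_i].
$$

Let $\overline\mu^t=\frac1n\sum_i\mu_i^t$ and $\overline\pi^t(a|s)=\overline\mu^t(s,a)/\sum_{a'}\overline\mu^t(s,a')$. The output after $T$ iterations is $\hat\pi=\frac1T\sum_{t=1}^T\overline\pi^t$.

Where the pseudocode and the analysis of Koppel et al. differ, we follow the analysis, namely their equations (10)–(14) and the ratio $\alpha/\beta$ of their Appendix A. Their text starts from $\mu_i^0=0$, which is not a distribution. The uniform start matches the uniform policy in their pseudocode. As in their count, one iteration is one sample.

## 4 Convergence Analysis

The hypotheses are those of Koppel et al. (2021). The first two concern the network.

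**Assumption 1.** For some integer $B\ge1$, the edges of positive weight in any $B$ consecutive matrices $W^t$ form a strongly connected graph.

**Assumption 2.** Each $W^t$ is doubly stochastic. Its diagonal entries and its positive entries are at least $\eta\in(0,1)$.

Thus each agent counts as its own neighbor. The matrix-product bound quoted by Koppel et al. needs this convention too, since two agents that merely swap values never mix. The other two hypotheses concern the MDP.

**Assumption 3.** Every stationary policy is ergodic, and for some $\tau>1$ we have $\frac1{\sqrt\tau S}\le\xi^\pi(s)\le\frac{\sqrt\tau}S$ for all $\pi$ and $s$.

**Assumption 4.** For every $\pi$ there is an integer $1\le m\le t_{mix}$ with $\|(P^\pi)^m(s,\cdot)-\xi^\pi\|_{TV}\le\frac14$ for all $s$.

All four are in force from now on. The network constants are

$$
H=\frac{n^2B}\eta,\qquad D(\Gamma,\rho)=\frac{1+\Gamma}{1-\rho},\qquad \Gamma=\Big(1-\frac\eta{4n^2}\Big)^{-2},\qquad\rho=\Big(1-\frac\eta{4n^2}\Big)^{1/B}.
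$$

### 4.1 Primal-dual Optimality

We begin with one step of one agent. Let $\mathbb E_t$ denote expectation given the history before the draws of time $t$, and put $c=\beta/(2\alpha)=1/(2St_{mix}^2)$.

**Lemma 1.** *For every $u\in\mathcal U$ determined by that history,*

$$
\mathbb E_tD_{KL}(u\|\mu_i^{t+1})\le D_{KL}(u\|\widetilde\mu_i^t)+\beta\langle\widetilde\mu_i^t-u,\ r_i+Qv_i^t\rangle+2\beta^2M^2SA.\tag{4}
$$

*Moreover $v^*\in\mathcal V$, and*

$$
c\,\mathbb E_t\|v_i^{t+1}-v^*\|^2\le c\|\widetilde v_i^t-v^*\|^2-\beta\langle\mu_i^t,\ Q(\widetilde v_i^t-v^*)\rangle+\beta^2St_{mix}^2/\eta.\tag{5}
$$

The proof is in Appendix A. We use (4) twice: $u=\widetilde\mu_i^t$ bounds the length of a step, and $u=\mu^*$ measures progress.

**Achieving consensus.** For a list $x=(x_1,\dots,x_n)$ of vectors, we measure disagreement by a multiple of Gini's mean difference,

$$
\mathsf G(x)=\frac1{n^2}\sum_{i<j}\|x_i-x_j\|_1.
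$$

This seminorm vanishes when all $x_i$ agree. Weight matrices act on lists by $(Wx)_i=\sum_jw_{ij}x_j$.

**Lemma 2.** *(i) For all $x$ and $t$,*

$$
\mathsf G(W^tx)\le\mathsf G(x),\qquad\mathsf G(W^{t+B-1}\cdots W^tx)\le\Big(1-\frac{2\eta}{n^2}\Big)\mathsf G(x).
$$

*(ii) The list $\mu^t=(\mu_1^t,\dots,\mu_n^t)$ satisfies $\mathbb E\,\mathsf G(\mu^t)\le\beta M\sqrt{SA}\,H$ for all $t$.*

The proof is in Appendix B.

**Lyapunov Function Construction.** Define the mean local error and the duality gap by

$$
\mathcal E_t=\frac1n\sum_{i=1}^n\Big[D_{KL}(\mu^*\|\mu_i^t)+c\|v_i^t-v^*\|^2\Big],\qquad\mathcal D_t=\langle\overline\mu^t,g\rangle\ge0.
$$

Koppel et al. use $c\|\frac1n\sum_iv_i^t-v^*\|^2$ for the second term. Since all agents start at the same point, our $\mathcal E_0$ equals theirs. Because $\mu^*$ has $S$ atoms and $v^*\in\mathcal V$,

$$
\log2\le\log A\le\mathcal E_0\le\log(SA)+2.
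$$

Any upper bound on $\mathcal E_0$ may replace it in the parameter choices and bounds below.

**Lemma 3.** *The iterates of Algorithm 1 satisfy*

$$
\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\beta\mathcal D_t+\beta\,\mathsf G(\mu^t)+\beta^2\big(2M^2SA+St_{mix}^2/\eta\big).
$$

The proof is in Appendix C. Summing over time gives the duality gap bound, with the constant

$$
C=2M^2SA+St_{mix}^2/\eta+M\sqrt{SA}\,H.
$$

**Theorem 1.** *Let $\hat\mu=\frac1T\sum_{t=0}^{T-1}\overline\mu^t$. For all $\beta>0$ and $T\ge1$,*

$$
\lambda^*-\mathbb E\langle\hat\mu,\ r+Qv^*\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb E\mathcal D_t\le\frac{\mathcal E_0}{\beta T}+\beta C.\tag{6}
$$

*If $\overline C\ge C$ and $\beta=\sqrt{\mathcal E_0/(\overline CT)}$, the right side is at most $2\sqrt{\mathcal E_0\overline C/T}$. One admissible choice is*

$$
\overline C=\sqrt n\,\tilde t_{mix}^{\,2}\,SA\,D(\Gamma,\rho).\tag{7}
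$$

The proof is in Appendix D. The choice (7) gives the step size and the rate of Theorem 1 of Koppel et al. (2021). That statement prints the reward with the opposite sign. This is a misprint, since the printed quantity equals $2$ when all rewards equal $1$. The sign in (6) is the one used in their Appendix H.

### 4.2 From Duality Gap to Average Reward

The lower bound on state marginals in $\mathcal U$ turns a small gap into a good policy.

**Lemma 4.** *Let $\overline C\ge C$, $T\ge81\tau^2\mathcal E_0\overline C/\epsilon^2$ and $\beta=\sqrt{\mathcal E_0/(\overline CT)}$. Then $\lambda_{\hat\pi}\ge\lambda^*-\epsilon$ with probability at least $2/3$.*

The proof is in Appendix E. The confidence is then raised by repetition and selection.

**Algorithm 2 (M-RMAPD).**

1. Make $K=\lceil\log_3(2/\delta)\rceil$ independent runs of Algorithm 1, with $T=\lceil729\tau^2\mathcal E_0\overline C/\epsilon^2\rceil$ and $\beta$ as in Lemma 4.
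2. Score each output by its mean team reward along a simulated trajectory of length $L=\lceil t_{mix}\rceil N$, where $N=\lceil1800\,\epsilon^{-2}\log(4K/\delta)\rceil$.
3. Return the policy $\widetilde\pi$ with the highest score.

Fresh trajectories in step 2 would cost $KL$ samples, which grows as $\log^2(1/\delta)$. To obtain a single logarithm for every $\delta$, we store the oracle's answers in this step: on its $k$th visit to $(s,a)$, every trajectory uses the same answer. The success guarantee holds with either implementation.

**Theorem 2.** *Let $0<\epsilon<1$, $0<\delta\le\frac12$ and $\overline C\ge C$. With probability at least $1-\delta$, Algorithm 2 returns a policy with $\lambda_{\widetilde\pi}\ge\lambda^*-\epsilon$. The number of samples, evaluation included, is*

$$
\mathcal O\!\left(\frac{\tau^2\mathcal E_0\overline C}{\epsilon^2}\log\frac1\delta\right).
$$

*The choice (7) gives (1), and the choice $\overline C=C$ gives the last row of Table 1.*

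The proof is in Appendix F. Determinism of $\pi^*$ is used only for $\mathcal E_0\ge\log2$, which lets the training cost absorb the evaluation cost.

The improvement also covers a stricter count. If every agent has at least two actions, then $n\le M\sqrt A$, so $nC\le4M^2SAH$. With $\overline C=C$, the bound (1) then holds even when the $n$ queries of each iteration are charged separately.

## 5 Conclusions

The sample complexity of decentralized randomized linear programming follows from the single-agent estimates, one cancellation, and one contraction. The value vectors need only be bounded, and disagreement matters only through its covariance with the private rewards. A natural next question is whether the factor $\tau^2$ can be removed for this method, as Jin and Sidford (2020) did for a centralized one.

## References

- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.
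- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, 56, 2002.
- J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58, 2013. arXiv:1102.2361.
- Y. Jiao, J. Woo, G. Li, G. Joshi, and Y. Chi. Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning. arXiv:2601.13642, 2026.
- Y. Jin and A. Sidford. Efficiently solving MDPs with stochastic mirror descent. *ICML*, 2020. arXiv:2008.12776.
- M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- A. Koppel, A. S. Bedi, B. Ganguly, and V. Aggarwal. Convergence rates of average-reward multi-agent reinforcement learning via randomized linear programming. arXiv:2110.12929, 2021.
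- A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54, 2009. arXiv:0711.4179.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- S. S. Ram, A. Nedić, and V. V. Veeravalli. Distributed stochastic subgradient projection algorithms for convex optimization. *Journal of Optimization Theory and Applications*, 147, 2010.
- M. Wang. Primal-dual π learning: Sample complexity and sublinear run time for ergodic Markov decision problems. arXiv:1710.06100, 2017.
- Y. Xu, Z. Deng, M. Wang, W. Xu, A. M.-C. So, and S. Cui. Voting-based multi-agent reinforcement learning for intelligent IoT. arXiv:1907.01385, 2019.
- Y. Zhang, Y. Murthy, L. Shi, and A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

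---

# Supplementary Material

We use three standard inequalities. The first two are in Cover and Thomas (2006, Sec. 11.6), and the third is in Azuma (1967).

- **Projection.** If $p^+$ minimizes $D_{KL}(\cdot\|p)$ over a closed convex set of distributions, then $D_{KL}(u\|p^+)\le D_{KL}(u\|p)$ for every $u$ in that set.
- **Pinsker.** For distributions $u$ and $p$, $\|u-p\|_1^2\le2D_{KL}(u\|p)$.
- **Azuma.** A sum of $N$ martingale differences, each at most $b$ in absolute value, exceeds $z>0$ in absolute value with probability at most $2\exp(-z^2/(2Nb^2))$.

## A Proof of Lemma 1

**The entropic step.** We drop the indices $i$ and $t$, and mark the next iterate by $+$. By convexity, $\widetilde\mu\in\mathcal U$. Since $v\in\mathcal V$, the numerator of the fraction defining $\Delta$ lies in $[-2M,0]$. Therefore

$$
\Delta\le0,\qquad\mathbb E_t\Delta=\beta(r_i+Qv-M\mathbf e),\qquad\mathbb E_t\langle\widetilde\mu,\Delta^2\rangle\le4\beta^2M^2SA.
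$$

Apply the projection inequality, then $\log z\le z-1$ and $e^y\le1+y+y^2/2$ for $y\le0$:

$$
D_{KL}(u\|\mu^+)-D_{KL}(u\|\widetilde\mu)\le\log\langle\widetilde\mu,e^\Delta\rangle-\langle u,\Delta\rangle\le\langle\widetilde\mu-u,\Delta\rangle+\tfrac12\langle\widetilde\mu,\Delta^2\rangle.
$$

Taking expectations gives (4), because $\langle\widetilde\mu-u,\mathbf e\rangle=0$. With $u=\widetilde\mu$, the display also shows that $D_{KL}(\widetilde\mu\|\mu^+)$ is finite. So by induction all occupancy iterates are positive, and the updates are well defined.

**The size of $v^*$.** Fix a policy $\pi$, and write $P=P^\pi$, $\xi=\xi^\pi$ and $r^\pi(s)=\sum_a\pi(a|s)r(s,a)$. By irreducibility, the kernel of $I-P$ consists of the constants, and its range is $\xi^\perp$. Hence there is exactly one $h^\pi$ with

$$
h^\pi=r^\pi-\lambda_\pi\mathbf e+Ph^\pi,\qquad\langle\xi,h^\pi\rangle=0.\tag{8}
$$

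Iterating (8) $m$ times, with $m$ from Assumption 4, gives

$$
h^\pi=\sum_{k<m}P^k(r^\pi-\lambda_\pi\mathbf e)+(P^m-\mathbf e\xi^\top)h^\pi.
$$

Thus $\|h^\pi\|_\infty\le m+\frac12\|h^\pi\|_\infty$, and so

$$
\|h^\pi\|_\infty\le2t_{mix}.\tag{9}
$$

By (3), $g$ vanishes on the support of $\mu^*$. As $\xi^{\pi^*}>0$, this says that $v^*$ solves (8) for $\pi^*$. Hence $v^*\in\mathcal V$.

**The value step.** Since $v^*\in\mathcal V$, we have $\|v^+-v^*\|^2\le\|\widetilde v-v^*+d\|^2$. Assumption 2 gives $\widetilde\mu\ge\eta\mu$. So, for any vector $f$ determined by the history,

$$
\mathbb E_t\langle d,f\rangle=-\alpha\langle\mu,Qf\rangle,\qquad\mathbb E_t\|d\|^2\le2\alpha^2\sum_{s,a}\frac{\mu(s,a)^2}{\widetilde\mu(s,a)}\le\frac{2\alpha^2}\eta.
$$

Expand the square, take $f=\widetilde v-v^*$, and multiply by $c=\beta/(2\alpha)$ to obtain (5). ∎

## B Proof of Lemma 2

For $n=1$ we have $\mathsf G\equiv0$, so let $n\ge2$.

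### B.1 Statement (i)

Since $\mathsf G$ is a sum over coordinates, we may take $x\in\mathbb R^n$. Let $F_\theta=\{i:x_i>\theta\}$. Integrating over $\min_ix_i\le\theta<\max_ix_i$,

$$
x=(\min_ix_i)\,\mathbf e+\int\mathbf 1_{F_\theta}\,d\theta,\qquad\mathsf G(x)=\int\mathsf G(\mathbf 1_{F_\theta})\,d\theta.
$$

The weight matrices fix $\mathbf e$. By the triangle inequality, it therefore suffices to prove each claim for $x=\mathbf 1_F$ with $0<k=|F|<n$. In that case $n^2\mathsf G(x)=k(n-k)\le n^2/4$.

For doubly stochastic $W$, the vector $y=W\mathbf 1_F$ lies in $[0,1]^n$ and has sum $k$. Summing $|y_i-y_j|\le y_i(1-y_j)+y_j(1-y_i)$ over $i<j$ gives

$$
n^2\mathsf G(y)\le k(n-k)-\sum_iy_i(1-y_i).\tag{10}
$$

This proves the first claim.

For the second, let $l$ be the first time in $\{t,\dots,t+B-1\}$ at which $w_{ij}^l>0$ for some $i\in F$ and $j\notin F$. It exists by Assumption 1. Each earlier matrix in this window fixes $\mathbf 1_F$, since the image equals $1$ on $F$ and has sum $k$. For $y=W^l\mathbf 1_F$ we have $y_i\ge w^l_{ii}\ge\eta$ and $1-y_i\ge w^l_{ij}\ge\eta$. One of $y_i$ and $1-y_i$ is at least $\frac12$, so

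$$
y_i(1-y_i)\ge\frac\eta2\ge\frac{2\eta}{n^2}\,k(n-k).
$$

By (10), $\mathsf G(y)\le(1-2\eta/n^2)\mathsf G(\mathbf 1_F)$. By the first claim, the later matrices do not increase $\mathsf G$. ∎

### B.2 Statement (ii)

Let $q^t=\mu^{t+1}-W^t\mu^t$. Pinsker's inequality and (4) with $u=\widetilde\mu_i^t$ give $\mathbb E\|q_i^t\|_1^2\le4\beta^2M^2SA$. Hence

$$
\mathbb E\,\mathsf G(q^t)\le\frac1n\sum_i\mathbb E\|q_i^t\|_1\le2\beta M\sqrt{SA}.
$$

The agents start in agreement, so $\mathsf G(\mu^0)=0$ and $\mu^t=\mu^0+\sum_{l<t}W^{t-1}\cdots W^{l+1}q^l$, where an empty product is the identity. By (i),

$$
\mathbb E\,\mathsf G(\mu^t)\le2\beta M\sqrt{SA}\,\sum_{k\ge0}\Big(1-\frac{2\eta}{n^2}\Big)^{\lfloor k/B\rfloor}=\beta M\sqrt{SA}\,H.\qquad∎
$$

## C Proof of Lemma 3

We drop the index $t$ on the iterates and weights. Add (4) with $u=\mu^*$ to (5), and average over $i$. The function $(\mu,v)\mapsto D_{KL}(\mu^*\|\mu)+c\|v-v^*\|^2$ is convex and $W$ is doubly stochastic. So the mean of this function over the points $(\widetilde\mu_i,\widetilde v_i)$ is at most $\mathcal E_t$. It remains to bound the coefficient of $\beta$,

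$$
X=\frac1n\sum_i\Big[\langle\widetilde\mu_i-\mu^*,\ r_i+Qv_i\rangle-\langle\mu_i,\ Q(\widetilde v_i-v^*)\rangle\Big].
$$

By (2), the terms containing $\mu^*$ contribute $-\lambda^*$. By symmetry of $W$, the coupling terms cancel:

$$
\sum_i\langle\widetilde\mu_i,Qv_i\rangle=\sum_{i,j}w_{ij}\langle\mu_j,Qv_i\rangle=\sum_j\langle\mu_j,Q\widetilde v_j\rangle.\tag{11}
$$

No value iterate is left. Using (3),

$$
X=\frac1n\sum_i\langle\widetilde\mu_i,r_i\rangle-\lambda^*+\langle\overline\mu,Qv^*\rangle=-\mathcal D_t+\Big[\frac1n\sum_i\langle\widetilde\mu_i,r_i\rangle-\langle\overline\mu,r\rangle\Big].
$$

The $\widetilde\mu_i$ have mean $\overline\mu$ and the $r_i$ have mean $r$, so the bracket is a covariance:

$$
\frac1n\sum_i\langle\widetilde\mu_i,r_i\rangle-\langle\overline\mu,r\rangle=\frac1{n^2}\sum_{i<j}\langle\widetilde\mu_i-\widetilde\mu_j,\ r_i-r_j\rangle.\tag{12}
$$

Since $\|r_i-r_j\|_\infty\le1$, this is at most $\mathsf G(W\mu)$, which is at most $\mathsf G(\mu)$ by Lemma 2(i). ∎

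## D Proof of Theorem 1

Lemmas 2(ii) and 3 give

$$
\mathbb E\mathcal E_{t+1}\le\mathbb E\mathcal E_t-\beta\,\mathbb E\mathcal D_t+\beta^2C.
$$

Summing over $t<T$ and using $\mathcal E_T\ge0$ proves (6). The second assertion follows by substituting $\beta$.

To check (7), put $z=\eta/(4n^2)$. Then

$$
1-\rho\le-\log\rho\le\frac z{B(1-z)},\qquad1+\Gamma\ge2\sqrt\Gamma=\frac2{1-z}.
$$

Hence $D(\Gamma,\rho)\ge2B/z=8H$. Since $H\ge1/\eta>1$, we conclude that $C\le4M^2SAH\le M^2SA\,D(\Gamma,\rho)$. ∎

*Remark.* Symmetric weights are part of the model of Koppel et al., but (1) holds without them. Symmetry was used only in (11). Apply the covariance identity (12) to the pairs $(\widetilde\mu_i,Qv_i)$ and $(\mu_i,Q\widetilde v_i)$, whose means agree. Since $\|Q(v-v')\|_\infty\le8t_{mix}$ for $v,v'\in\mathcal V$, the outer sums in (11) differ by at most $16nt_{mix}\mathsf G(\mu)$. This multiplies the last term of $C$ by $1+16t_{mix}\le4M$. The new constant is at most $7M^2SAH$, so (7) remains admissible.

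## E Proof of Lemma 4

Because $\overline\mu^t\in\mathcal U$, we have $\overline\pi^t(a|s)\le\sqrt\tau S\,\overline\mu^t(s,a)$. By (3) and Assumption 3,

$$
0\le\lambda^*-\lambda_{\hat\pi}\le\frac{\sqrt\tau}S\sum_{s,a}\hat\pi(a|s)g(s,a)\le\frac\tau T\sum_{t=1}^T\mathcal D_t.\tag{13}
$$

Apply (6) with horizon $T+1\le2T$, and discard $\mathcal D_0\ge0$. This gives

$$
\mathbb E[\lambda^*-\lambda_{\hat\pi}]\le\tau\Big(\frac{\mathcal E_0}{\beta T}+2\beta C\Big)\le3\tau\sqrt{\mathcal E_0\overline C/T}\le\frac\epsilon3.
$$

Markov's inequality completes the proof. ∎

*Remark.* As in Koppel et al., $\hat\pi$ is a joint policy. If a product of local policies is wanted, draw one joint action from $\hat\pi(\cdot|s)$ for each $s$. The resulting deterministic policy factorizes. It obeys the same bound in expectation, because the middle expression in (13) is linear in the policy.

## F Proof of Theorem 2

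**Evaluation.** Condition on the $K$ candidate policies. View the stored answers as a table with $L$ independent oracle answers for each pair $(s,a)$, each drawn when first needed. A single trajectory never reads an entry twice, so it has the law of an ordinary trajectory of its policy.

Fix a candidate $\pi$. Let $s_0,\dots,s_L$ be its states, $\overline R_0,\dots,\overline R_{L-1}$ its team rewards, and $Y$ their mean. Put $m=\lceil t_{mix}\rceil$. By (8), the variables

$$
Z_l=\overline R_l-\lambda_\pi+h^\pi(s_{l+1})-h^\pi(s_l)
$$

are martingale differences for this trajectory's own history. Group them into $N$ consecutive blocks of length $m$. The $h^\pi$ terms telescope within each block, so by (9) every block sum is at most $5m$ in absolute value. Azuma's inequality gives

$$
\mathbb P\Big(\Big|\sum_lZ_l\Big|>\frac{L\epsilon}6\Big)\le2e^{-N\epsilon^2/1800}\le\frac\delta{2K}.
$$

Also, $\frac1L\sum_lZ_l$ differs from $Y-\lambda_\pi$ by at most $4m/L=4/N\le\epsilon/6$. By a union bound, which needs no independence between trajectories, all $K$ scores are accurate to $\epsilon/3$ with probability at least $1-\delta/2$.

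**Selection.** By Lemma 4 with precision $\epsilon/3$, some candidate is $\epsilon/3$-optimal with probability at least $1-3^{-K}\ge1-\delta/2$. When both events hold, the highest score is at least $\lambda^*-2\epsilon/3$, and so $\lambda_{\widetilde\pi}\ge\lambda^*-\epsilon$.

**Sample count.** Training uses $KT=\mathcal O(\tau^2\mathcal E_0\overline C\epsilon^{-2}\log\frac1\delta)$ samples. Evaluation uses at most $SA\cdot L=\mathcal O(t_{mix}SA\,\epsilon^{-2}\log\frac1\delta)$. The first bound absorbs the second, because $\overline C\ge t_{mix}SA$, $\tau>1$ and $\mathcal E_0\ge\log2$. ∎
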